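# GAUSSIAN AND STUDENT FAMILIES ARE THE ONLY NORMAL SCALE MIXTURES WITH UNIQUE WASSERSTEIN BARYCENTER FIXED-POINTS IN ALL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-point algorithms for the Wasserstein barycenter are guaranteed to find it when the underlying operator has only one fixed-point. Chen, Neufeld, and Xiang (2024) list inputs from a common elliptical family as a case where this holds. We settle this assertion for normal scale mixtures with finite variance, the elliptical families that exist consistently in every dimension. Uniqueness among absolutely continuous measures holds for all dimensions and all inputs if and only if the family is Gaussian or Student. For every other such family, and in every sufficiently large dimension, we construct finitely many inputs with a second fixed-point. Its optimal coupling with the barycenter is almost as costly as the independent coupling. The number of inputs grows with the dimension. We also obtain elliptical inputs with smooth positive densities on ellipsoids for which the stochastic algorithm of Chen, Neufeld, and Xiang, from a suitable smooth start, stays far from the barycenter forever with probability arbitrarily close to one.

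**Keywords:** Wasserstein barycenter, fixed-point iteration, Karcher mean, elliptical distribution, Stein identity

## 1. INTRODUCTION

Forecasts and posterior distributions are often reported as members of an elliptical family. Their Wasserstein barycenter belongs to the same family and is determined by a matrix equation, so such inputs are a standard test for barycenter algorithms. A free-support algorithm, however, does not keep its iterates inside the family. This paper asks whether it can stop at a wrong measure.

**Definition 1.1** ($\mathcal W_2$-barycenter and the $G$-operator [1, 3]). *Let $\nu_1,\dots,\nu_K\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$, and let $w_1,\dots,w_K>0$ sum to one. The barycenter $\bar\mu$ is the unique minimizer over $\mathcal P_2(\mathbb R^d)$ of*
$$V(\mu):=\sum_kw_k\mathcal W_2(\mu,\nu_k)^2 .$$
*For $\mu\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$, let $T^\mu_k$ be the optimal transport (OT) map from $\mu$ to $\nu_k$, and put*
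$$\bar T^\mu:=\sum_kw_kT_k^\mu,\qquad G(\mu):=\bar T^\mu\sharp\mu .$$

A *fixed-point* always means a measure $\mu\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ with $G(\mu)=\mu$. We call it *spurious* if $\mu\ne\bar\mu$.

**Theorem 1.2** ([3, Theorem 3.6]). *If some $\nu_k$ has a bounded density and $G$ has only one fixed-point, then $G^t(\mu_0)\to\bar\mu$ in $\mathcal W_2$ for every $\mu_0\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$.*

Chen, Neufeld, and Xiang [6, Theorem 3.13(ii)] prove an analogue for a sample-based algorithm under the same uniqueness hypothesis. Their Remark 3.15 states that this hypothesis holds within any elliptical family, with a reference to [3, Section 4]. The argument there concerns iterates that belong to the family, so it leaves other fixed-points possible. We show that the answer depends on the family.

**Definition 1.3** (Elliptical families). *A generator is an orthogonally invariant $\sigma\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$. Its elliptical family $\mathcal E(\sigma)$ consists of the images of $\sigma$ under invertible affine maps.*

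*A mixing variable is a random variable $R>0$ with $\mathbb E[R^2]=1$. It defines the normal scale mixtures $\sigma^R_d:=\mathrm{law}(RN_d)$, where $N_d$ is an independent standard Gaussian vector in $\mathbb R^d$. We say that $R$ is of Gauss–Student type if $R=1$ almost surely, or if $R^2$ has the law of $(\ell-2)/\chi^2_\ell$ for some real $\ell>2$.*

By Schoenberg's theorem [12], the sequences $(\sigma_d^R)_{d\in\mathbb N}$ are, up to scale, all the sequences of generators in which each term is a marginal of the next.

**Theorem 1.4** (Characterization). *For a mixing variable $R$, the following are equivalent.*

*(i) For all $d,K\in\mathbb N$, all weights, and all $\nu_1,\dots,\nu_K\in\mathcal E(\sigma^R_d)$, the operator $G$ has exactly one fixed-point.*

*(ii) $R$ is of Gauss–Student type.*

Our contributions are the following.

(i) We prove uniqueness for Gaussian and Student inputs (Theorem 3.2). Nothing is assumed about the support of the fixed-point or the regularity of its density.

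(ii) For every other mixing variable and every sufficiently large $d$, we construct equally weighted inputs with a spurious fixed-point far from $\bar\mu$ (Theorem 4.7). This covers the contaminated normal and symmetric Laplace families. Together with (i), it proves Theorem 1.4.

(iii) We show that the uniqueness hypothesis of [6, Theorem 3.13(ii)] cannot be removed, even for elliptical inputs that satisfy all the other assumptions of that theorem (Corollary 5.2). The example is high-dimensional and uses a suitably chosen initial measure.

Both directions of Theorem 1.4 come from one alternative. The one-dimensional marginal may satisfy a Stein identity with weight $\alpha+(1-\alpha)t^2$ for some $\alpha\in(0,1]$, and then a matrix version of this identity forces every fixed-point to be optimal. Otherwise, a separation argument in $\mathbb R^2$ gives a deformation of the marginal that makes the vertices of a cross-polytope attracting.

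**1.1. Literature review.**

*Uniqueness of fixed-points.* Fixed-points of $G$ are also called Karcher means. The examples of non-uniqueness in [3, Example 3.1] and [4, Example 2.2] have inputs supported on small disjoint balls. We borrow from the former the idea of confining mass to balls. Here the confinement cannot come from gaps in the inputs, whose densities may be positive and unimodal.

Zemel and Panaretos [15, Theorem 2] show that a Karcher mean is the barycenter if both it and the inputs have sufficiently regular positive densities on a common convex set. They conjecture that the conditions on the inputs suffice [15, Remark 2]. Our results confirm this for Gaussian and Student inputs and show that it fails for contaminated normal inputs. The convergence analyses for Gaussian inputs in [2, 7] concern Gaussian iterates. A sufficient condition for uniqueness is introduced in [4] and discussed in the Gaussian framework of [7]. We know of no earlier proof of Theorem 3.2 that covers all absolutely continuous candidates.

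*Related techniques.* Quadratic Stein weights for Pearson laws are classical [13]. Integrating the Alexandrov Hessian of a Brenier potential by parts is a device from transport proofs of functional inequalities; see Cordero-Erausquin [8]. When the inputs degenerate to lines, $V$ becomes a sliced Wasserstein energy. Gaussian targets play a special role for the associated flows, where entropy is a Lyapunov function [5, 9].

**1.2. Organization.** Section 2 collects preliminary facts. Section 3 proves uniqueness, and Section 4 constructs spurious fixed-points. Section 5 treats exact and stochastic iterations.

## 2. NOTATIONS AND PRELIMINARIES

**2.1. Notations.** We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with $m_2(\mu):=\int\|x\|^2\,\mathrm d\mu<\infty$, and $\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ for the absolutely continuous ones. Closed balls are denoted by $\bar B(x,r)$, the coordinate vectors by $e_j$, and convex conjugates by $\varphi^*$. We put
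$$\mathsf C(\mu,\nu):=\max\{\mathbb E\langle X,Y\rangle:X\sim\mu,\ Y\sim\nu\},$$
so that $\mathcal W_2(\mu,\nu)^2=m_2(\mu)+m_2(\nu)-2\mathsf C(\mu,\nu)$. A limit $\nu_i\to\nu$ is in $\mathcal W_2$ unless stated otherwise.

**2.2. Optimal transport.** For convex $\varphi$, the Alexandrov Hessian $\nabla^2\varphi$ is the almost everywhere derivative of $\nabla\varphi$. It is the absolutely continuous part of the distributional Hessian, whose singular part is positive semi-definite.

**Theorem 2.1** (Brenier, McCann; see [11] and [14, Theorems 2.12 and 4.8]). *Let $\mu,\nu\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$. The OT map is the $\mu$-a.e. unique gradient $\nabla\varphi$ of a convex function that pushes $\mu$ to $\nu$. For $\mu$-a.e. $x$ and $y=\nabla\varphi(x)$, the matrix $\nabla^2\varphi(x)$ is positive definite, $\nabla\varphi^*(y)=x$, and $\nabla^2\varphi^*(y)=\nabla^2\varphi(x)^{-1}$.*

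**Theorem 2.2** (Multi-marginal duality [10]). *Let $\nu_1,\dots,\nu_K\in\mathcal P_2(\mathbb R^d)$, and let $F$ be continuous on $(\mathbb R^d)^K$ with at most quadratic growth. The maximum of $\int F\,\mathrm d\pi$ over couplings $\pi$ of the $\nu_k$ is attained. It equals the infimum of $\sum_kw_k\int\psi_k\,\mathrm d\nu_k$ over real-valued integrable $\psi_k$ satisfying $\sum_kw_k\psi_k(y_k)\ge F(y_1,\dots,y_K)$ everywhere.*

**Lemma 2.3.** *The following statements hold.*

*(i) If $\mu$ is a fixed-point, then $\bar T^\mu(x)=x$ for $\mu$-a.e. $x$, and $V(\mu)=\sum_kw_km_2(\nu_k)-m_2(\mu)$.*

*(ii) If $\nu_k=A_k\sharp\mu$ for positive definite matrices with $\sum_kw_kA_k=I$, then $\mu=\bar\mu$.*

*(iii) If finite convex functions $\varphi_i$ converge pointwise to a finite function $\varphi$, and $\nu_i\to\nu$, then $\int\varphi^*\,\mathrm d\nu\le\liminf_i\int\varphi_i^*\,\mathrm d\nu_i$.*

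*Proof of Lemma 2.3.* In (i), $\bar T^\mu$ is a gradient of a convex function that preserves $\mu$, so it is the identity. Hence $\sum_kw_k\mathsf C(\mu,\nu_k)=m_2(\mu)$, which gives the formula.

For (ii), the inequality $2\langle x,y\rangle\le\langle x,A_kx\rangle+\langle y,A_k^{-1}y\rangle$ gives $2\sum_kw_k\mathsf C(\mu',\nu_k)-m_2(\mu')\le m_2(\mu)$ for every $\mu'$. Equality holds at $\mu'=\mu$.

For (iii), let $(x_j)$ be dense in $\mathbb R^d$. Integrate $\varphi_i^*(y)\ge\max_{j\le m}\{\langle x_j,y\rangle-\varphi_i(x_j)\}$ against $\nu_i$. Let $i\to\infty$, and then let $m\to\infty$ by monotone convergence. □

## 3. UNIQUENESS FOR GAUSSIAN AND STUDENT INPUTS

In this section $R$ is of Gauss–Student type. Put $\alpha:=1$ in the Gaussian case and $\alpha:=\frac{\ell-2}{\ell-1}$ in the Student case.

**Lemma 3.1** (Stein inequality). *Let $Y\sim\nu\in\mathcal E(\sigma_d^R)$ be centered with covariance $\Sigma$. Let $\psi:\mathbb R^d\to\mathbb R$ be convex with $\nabla\psi\in\mathcal L^2(\nu)$. Then*
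$$\mathbb E\operatorname{tr}\big[(\alpha\Sigma+(1-\alpha)YY^{\mathsf T})\nabla^2\psi(Y)\big]\le\mathbb E\langle Y,\nabla\psi(Y)\rangle .$$

*Proof of Lemma 3.1.* A linear change of variables reduces the claim to $\Sigma=I$. Let $p$ be the density of $\nu$, and put $a(y):=\alpha I+(1-\alpha)yy^{\mathsf T}$. We have $\operatorname{div}(ap)=-yp$. This is immediate in the Gaussian case. In the Student case, $p\propto(\ell-2+\|y\|^2)^{-(\ell+d)/2}$, and
$$\operatorname{div}\big[((\ell-2)I+yy^{\mathsf T})p\big]=-(\ell+d)yp+(d+1)yp=-(\ell-1)yp .$$

Let $\chi_L(y):=\chi(y/L)$, where $0\le\chi\le1$ is smooth, equals one on $\bar B(0,1)$, and vanishes outside $\bar B(0,2)$. Discarding the singular part of the Hessian and integrating by parts gives
$$\int\chi_L\operatorname{tr}(a\nabla^2\psi)\,\mathrm d\nu\le\int\chi_L\langle y,\nabla\psi\rangle\,\mathrm d\nu-\int\langle a\nabla\chi_L,\nabla\psi\rangle\,\mathrm d\nu .$$
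For $L\geq1$ we have $\|a\nabla\chi_L\|\le C\|y\|\mathbf 1_{\{\|y\|\ge L\}}$, so the last integral tends to zero by the Cauchy–Schwarz inequality. Fatou's lemma gives the claim. □

**Theorem 3.2** (Uniqueness). *Let $R$ be of Gauss–Student type. For all $d$, $K$, weights, and $\nu_1,\dots,\nu_K\in\mathcal E(\sigma^R_d)$, the barycenter is the only fixed-point. Moreover, $G^t(\mu_0)\to\bar\mu$ for every $\mu_0\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$.*

*Proof of Theorem 3.2.* Translating the inputs translates all fixed-points, so we may assume that $\nu_k$ is centered with covariance $\Sigma_k$. By [1, Theorem 6.1], there is a positive definite $\Sigma$ with $\Sigma=\sum_kw_k(\Sigma^{1/2}\Sigma_k\Sigma^{1/2})^{1/2}$. The positive definite matrices $A_k$ defined by $A_k\Sigma A_k=\Sigma_k$ then satisfy $\sum_kw_kA_k=I$. By Lemma 2.3(ii), $\bar\mu$ is the centered member of the family with covariance $\Sigma$. It is a fixed-point.

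Let $\mu$ be any fixed-point and let $X\sim\mu$. Write $T_k^\mu=\nabla\varphi_k$, $Y_k:=\nabla\varphi_k(X)$, and $H_k:=\nabla^2\varphi_k(X)$. Almost surely, $X$ is a Lebesgue density point of the set $\{x:\bar T^\mu(x)=x\}$. Differentiating at such a point gives
$$\sum_kw_kY_k=X,\qquad\sum_kw_kH_k=I. \tag{3.1}$$
In particular, each $H_k$ is bounded.

The function $\varphi_k^*$ is finite everywhere, because $\nu_k$ has full support. Lemma 3.1 and Theorem 2.1 yield
$$\mathbb E\langle X,Y_k\rangle\ge\alpha\,\mathbb E\operatorname{tr}(\Sigma A_kH_k^{-1}A_k)+(1-\alpha)\,\mathbb E\langle Y_k,H_k^{-1}Y_k\rangle .$$
Completing squares shows that
$$A_kH_k^{-1}A_k\succeq2A_k-H_k,\qquad\langle Y_k,H_k^{-1}Y_k\rangle\ge2\langle X,Y_k\rangle-\langle X,H_kX\rangle .$$
We insert these bounds, sum with weights $w_k$, and use (3.1). The result is
$$m_2(\mu)\ge\alpha\operatorname{tr}\Sigma+(1-\alpha)m_2(\mu).$$
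Since $\alpha>0$, this says that $m_2(\mu)\ge m_2(\bar\mu)$. Lemma 2.3(i) gives $V(\mu)\le V(\bar\mu)$, so $\mu=\bar\mu$. Convergence follows from Theorem 1.2. □

## 4. SPURIOUS FIXED-POINTS FOR ALL OTHER MIXTURES

**4.1. Settings.** The following lemma is the only place where we use that $R$ is not of Gauss–Student type.

**Lemma 4.1** (A contracting profile). *Let $R$ be a mixing variable not of Gauss–Student type, and let $\xi\sim\sigma_1^R$. There exist $c>0$, a symmetric random variable $S$ with support $\mathbb R$, and an odd $g\in\mathcal C^\infty(\mathbb R)$ such that:*

*(i) $\inf g'>0$, and $g'$ and $g''$ are bounded;*

*(ii) $g(S)=c\xi$ and $\mathbb E[S^2]=\mathbb E[Sg(S)]=1$;*

*(iii) the three numbers $\mathbb E[g'(S)]$, $\mathbb E[S^2g'(S)]$, and $\lim_{t\to\infty}g(t)/t$ are strictly less than one.*

*Proof of Lemma 4.1.* For $u\in\mathcal C_c^\infty(\mathbb R)$, put
$$L_1(u):=\mathbb E[\xi u(\xi)-u'(\xi)],\qquad L_2(u):=\mathbb E[\xi u(\xi)-\xi^2u'(\xi)].$$
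We claim that both are negative for some $u$. Otherwise the range of $(L_1,L_2)$ is a linear subspace of $\mathbb R^2$ that misses the open negative quadrant. By separation, $\alpha L_1+(1-\alpha)L_2=0$ for some $\alpha\in[0,1]$. The density $q>0$ of $\xi$ then satisfies
$$\big((\alpha+(1-\alpha)t^2)q\big)'=-tq$$
in the sense of distributions.

If $\alpha=0$, then $q\propto t^{-3}$ on $(0,\infty)$, which is not integrable. If $\alpha=1$, then $q$ is Gaussian. If $0<\alpha<1$, then $q\propto(\ell-2+t^2)^{-(\ell+1)/2}$ with $\ell=1+\frac1{1-\alpha}>2$. The law of $\xi$ determines that of $R$, since $\mathbb E[e^{\mathrm it\xi}]=\mathbb E[e^{-t^2R^2/2}]$. The last two cases therefore contradict the hypothesis, and the claim follows. Both functionals vanish on even functions, so we may take $u$ odd.

Let $h(t):=t+su(t)$. With $h$ and $h'$ evaluated at $\xi$, we have
$$\mathbb E[1/h']\,\mathbb E[h^2]-\mathbb E[\xi h]=sL_1(u)+O(s^2),\qquad \mathbb E[h^2/h']-\mathbb E[\xi h]=sL_2(u)+O(s^2).$$
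Fix $s>0$ so small that both expressions are negative, $\inf h'>0$, and $\mathbb E[h^2]<2\mathbb E[\xi h]$.

Next add $L\chi(t/L)$ to $h$, where $\chi$ is smooth, odd, nondecreasing, zero on $[-1,1]$, and has slope one outside a compact set. By dominated convergence, the strict inequalities persist for large $L$. Now $h(t)/t\to2$ as $t\to\infty$. Put
$$\varsigma:=\mathbb E[h^2]^{1/2},\qquad c:=\varsigma/\mathbb E[\xi h],\qquad S:=h(\xi)/\varsigma,\qquad g(t):=c\,h^{-1}(\varsigma t).$$
Statements (i) and (ii) follow directly. The three numbers in (iii) are $\mathbb E[1/h']\mathbb E[h^2]$, $\mathbb E[h^2/h']$, and $\frac12\mathbb E[h^2]$, each divided by $\mathbb E[\xi h]$. □

We work with a general sequence of generators, so that truncated mixtures are included.

**Setting 4.2** (Inputs). *Let $R,\xi,c,S,g$ be as in Lemma 4.1. For $d\ge3$, let $\sigma_d$ be a generator on $\mathbb R^d$, let $Z\sim\sigma_d$, and let $\xi_d$ be the first coordinate of $Z$. Assume that $\mathrm{law}(\xi_d)\to\mathrm{law}(\xi)$. Put $n:=d-1$.*

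*(a) Choose $t_1,\dots,t_n\ge0$, depending on $d$, such that $\sum_it_i^2=n$ and*
$$p_d:=\frac1{2n}\sum_{i=1}^n(\delta_{t_i}+\delta_{-t_i})\to\mathrm{law}(S).$$
*For example, one can normalize the absolute values of a typical sample from $S$. Put $\gamma_*:=(t_1,\dots,t_n,1)^{\mathsf T}$, so that $\|\gamma_*\|^2=d$.*

*(b) Let $\mathsf H$ be the group generated by the sign changes of all coordinates and the permutations of the first $n$ coordinates. Put $K:=|\mathsf H|=2^dn!$. We write $\mathbb E_U$ for the average over $U\in\mathsf H$, and $\gamma:=U\gamma_*$.*

*(c) For $\tau\ge0$, put*
$$\nu^\tau:=\mathrm{law}\big(c(d^{-1/2}\gamma_*\gamma_*^{\mathsf T}+\tau I)Z\big).$$
*The inputs are $\nu_U^\tau:=U\sharp\nu^\tau$ for $U\in\mathsf H$, with equal weights.*

The input $\nu_U^\tau$ is the law of $c(d^{-1/2}\gamma\gamma^{\mathsf T}+\tau I)Z$, and $\mathbb E_U[\gamma\gamma^{\mathsf T}]=I$. For $\tau>0$, the inputs therefore belong to $\mathcal E(\sigma_d)$, and Lemma 2.3(ii) gives
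$$\bar\mu=\mathrm{law}\big(c(d^{-1/2}+\tau)Z\big). \tag{4.1}$$
The degenerate input $\nu_U^0=\mathrm{law}(c\xi_d\gamma)$ serves only as a tool. Define
$$f(t):=\int_0^tg,\qquad\Phi_d(x):=\mathbb E_Uf(\langle\gamma,x\rangle),\qquad\mathcal V:=\{\pm e_1,\dots,\pm e_n\}.$$

**Lemma 4.3** (Traps of dimension-free size). *There exist $\kappa\in(0,\frac12)$, $r\in(0,\frac14)$, and $\lambda>0$, independent of $d$, such that the following hold for all large $d$.*

*(i) The variables $\langle\gamma,x\rangle^2$ with $\|x\|\le2$ are uniformly integrable, uniformly in $d$.*

*(ii) For $v\in\mathcal V$, we have $\nabla\Phi_d(v)=b_dv$ with $b_d\to1$, and $0\preceq\nabla^2\Phi_d\preceq(1-\kappa)I$ on $\bar B(v,2r)$.*

*(iii) Put*
$$\mathcal B:=\bigcup_{v\in\mathcal V}\bar B(v,r),\qquad P(x):=\tfrac12\|x\|^2-\lambda\mathbf 1_{\mathcal B}(x),\qquad a_d:=\int f\,\mathrm dp_d-\tfrac12+\lambda+|b_d-1| .$$
*Then $\Phi_d(x)-P(x)\le a_d-\frac\kappa2\operatorname{dist}(x,\mathcal V)^2$ for all $x\in\mathbb R^d$.*

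*Proof of Lemma 4.3.* For $L\ge1$, write $\gamma=\gamma'+\gamma''$, where $\gamma'$ retains the entries of modulus at most $L$. Since $p_d$ converges in $\mathcal W_2$, the quantity $\omega(L):=\sup_d\int_{|t|>L}t^2\,\mathrm dp_d$ tends to zero as $L\to\infty$. For a unit vector $\theta$, independence of the signs gives
$$\mathbb E_U\langle\gamma'',\theta\rangle^2\le\omega(L),\qquad\mathbb E_U\langle\gamma',\theta\rangle^4\le3L^4. \tag{4.2}$$
This proves (i).

Choose $\kappa$ so that the three numbers in Lemma 4.1(iii) are less than $1-2\kappa$. By symmetry, it suffices to prove (ii) for $v=e_1$. Averaging over signs gives $\nabla\Phi_d(e_1)=b_de_1$, where $b_d=\int tg\,\mathrm dp_d\to1$. It also shows that
$$\nabla^2\Phi_d(e_1)=\mathbb E_U[\gamma\gamma^{\mathsf T}g'(\gamma_1)]$$
is diagonal. The first diagonal entry is $\int t^2g'\,\mathrm dp_d$, the last is $\int g'\,\mathrm dp_d$, and the others equal $\int\frac{n-t^2}{n-1}g'\,\mathrm dp_d$. All of them are at most $1-2\kappa$ for large $d$.

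By (4.2) and the Cauchy–Schwarz inequality,
$$\big|\langle\theta,(\nabla^2\Phi_d(x)-\nabla^2\Phi_d(e_1))\theta\rangle\big|\le2\|g'\|_\infty\,\omega(L)+2\sqrt3\,L^2\|g''\|_\infty\|x-e_1\| .$$
Choosing $L$ large and then $r$ small makes this at most $\kappa$ on $\bar B(e_1,2r)$. This proves (ii).

On $\mathcal B$, statement (iii) follows from (ii) by Taylor's formula. For the complement, choose $C_0\ge0$ with $0\le f(t)\le C_0+(\frac12-\kappa)t^2$, and set $\lambda:=C_0+1$. If $x\notin\mathcal B$, then $\Phi_d(x)-P(x)\le C_0-\kappa\|x\|^2$. This suffices, because $a_d\ge C_0+\frac12$ and $\operatorname{dist}(x,\mathcal V)^2\le1+\|x\|^2$. □

**4.2. A barycenter problem with a reward.** We reward the mass placed in $\mathcal B$ by maximizing
$$J^\tau(\mu):=\mathbb E_U\mathsf C(\mu,\nu_U^\tau)-\int P\,\mathrm d\mu=\tfrac12m_2(\nu^\tau)-\tfrac12V(\mu)+\lambda\mu(\mathcal B) \tag{4.3}$$
over $\mathcal P_2(\mathbb R^d)$. Let $M^\tau$ denote the supremum. The reward is locally constant off the boundary of $\mathcal B$. We will show that maximizers avoid this boundary, and hence are fixed-points of the original operator.

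For $\varphi:\mathbb R^d\to\mathbb R$, write $\varphi_U(x):=\varphi(U^{\mathsf T}x)$ and $\bar\varphi:=\mathbb E_U\varphi_U$. Let $\mathcal A$ be the set of finite even convex functions with $\bar\varphi\le P$. For $\varphi\in\mathcal A$, Young's inequality gives
$$J^\tau(\mu)\le\int\varphi^*\,\mathrm d\nu^\tau+\int(\bar\varphi-P)\,\mathrm d\mu\le\int\varphi^*\,\mathrm d\nu^\tau. \tag{4.4}$$

**Lemma 4.4** (Duality). *Fix $d$. For every $\tau\ge0$, the supremum $M^\tau$ is attained, and*
$$M^\tau=\min_{\varphi\in\mathcal A}\int\varphi^*\,\mathrm d\nu^\tau .$$
*We call a minimizer $\tau$-optimal. The value $M^\tau$ is continuous in $\tau$. If $\tau_i\to0$, then every sequence of $\tau_i$-optimal functions has a subsequence converging locally uniformly to a $0$-optimal function.*

*Proof of Lemma 4.4.* We have
$$P^*(y)=\tfrac12\|y\|^2+\big(\lambda-\tfrac12\operatorname{dist}(y,\mathcal B)^2\big)_+ .$$
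The supremum defining $P^*(y)$ is attained either at $y$ or at a nearest point of $\mathcal B$, and this choice can be made measurably. By gluing couplings, it follows that $M^\tau$ is the maximum of $\mathbb E[P^*(K^{-1}\sum_UY_U)]$ over all couplings with $Y_U\sim\nu_U^\tau$, and that $J^\tau$ has a maximizer. Since $P^*$ is a quadratic function plus a Lipschitz function, $M^\tau$ is continuous in $\tau$.

Let $(\psi_U)$ be feasible in Theorem 2.2 for this cost. Then $\mathbb E_U\psi_U^*\le P^{**}\le P$, so each $\psi_U^*$ is finite. Since $P$ is $\mathsf H$-invariant and $-I\in\mathsf H$, the function
$$\varphi(x):=\tfrac12\mathbb E_U[\psi_U^*(Ux)+\psi_U^*(-Ux)]$$
belongs to $\mathcal A$. The conjugate of an average is at most the average of the conjugates, and $\nu^\tau$ is even. Hence $\int\varphi^*\,\mathrm d\nu^\tau\le\mathbb E_U\int\psi_U\,\mathrm d\nu_U^\tau$. Together with (4.4), this identifies $M^\tau$ with the infimum over $\mathcal A$.

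Finally, every $\varphi\in\mathcal A$ satisfies
$$-\int\varphi^*\,\mathrm d\nu^\tau\le\varphi(0)\le\varphi(x)\le\tfrac K2\|x\|^2-(K-1)\varphi(0). \tag{4.5}$$
Sequences in $\mathcal A$ with bounded objective are therefore precompact for locally uniform convergence. Lemma 2.3(iii) gives both attainment and the last assertion. □

When $\sigma_d$ has unbounded support, the supports of the inputs do not shrink to lines as $\tau\to0$. The next lemma shows that the potentials become one-dimensional nevertheless. This is the purpose of the last coordinate of $\gamma_*$.

**Lemma 4.5** (The limit $\tau\to0$). *Fix $d$. There exist $\tau_i\downarrow0$ and $\tau_i$-optimal functions that converge locally uniformly to a $0$-optimal function of the form $f_d(\langle\gamma_*,\cdot\rangle)$. Here $f_d$ is even and convex, and $f_d(t)\le t^2/2$. If $\sigma_d$ has compact support, the $\tau_i$-optimal functions can be chosen with all subgradients in the convex hull of $\operatorname{supp}\nu^{\tau_i}$.*

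*Proof of Lemma 4.5.* If $f_d(\langle\gamma_*,\cdot\rangle)\in\mathcal A$, then the constraint at $x=te_d$ gives $f_d(t)\le t^2/2$. It remains to obtain a limit of this form.

*Case 1: $\sigma_d$ has compact support.* Replace a $\tau$-optimal $\varphi$ by
$$x\mapsto\sup_{y\in\operatorname{supp}\nu^\tau}\{\langle x,y\rangle-\varphi^*(y)\}.$$
This does not increase $\varphi$, nor does it increase $\varphi^*$ on $\operatorname{supp}\nu^\tau$. The new function is thus $\tau$-optimal, and its subgradients lie in the required set. Its Lipschitz constant in directions orthogonal to $\gamma_*$ is $O(\tau)$. Any limit given by Lemma 4.4 therefore depends only on $\langle\gamma_*,x\rangle$.

*Case 2: $\sigma_d$ has unbounded support.* Then $\xi_d$ has support $\mathbb R$. We show that every $0$-optimal $\varphi$ has the required form. Put
$$f_d(t):=\inf\{\varphi(x):\langle\gamma_*,x\rangle=t\}.$$
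This function is finite, even, and convex, and $f_d^*(s)=\varphi^*(s\gamma_*)$. Hence $f_d(\langle\gamma_*,\cdot\rangle)$ is $0$-optimal, and $f_d(t)\le t^2/2$.

Let $\tilde f(t):=\max\{f_d(t),\,t^2/2-K\lambda\}$. We claim that $\tilde f(\langle\gamma_*,\cdot\rangle)\in\mathcal A$. Indeed, if $\tilde f\ne f_d$ at one of the $K$ numbers $\langle\gamma,x\rangle$, then
$$\mathbb E_U\tilde f(\langle\gamma,x\rangle)\le\tfrac12\mathbb E_U\langle\gamma,x\rangle^2-\lambda\le P(x).$$
At all other points $x$, the constraint is unchanged.

Since $\tilde f^*\le f_d^*$, optimality forces $\tilde f^*(c\xi_d)=f_d^*(c\xi_d)<\infty$ almost surely. These convex functions are finite and equal on a dense set, so they agree everywhere. Thus $f_d(t)=\tilde f(t)\ge t^2/2-K\lambda$, and consequently
$$0\le\varphi(x)-f_d(\langle\gamma_*,x\rangle)\le K\big(\bar\varphi(x)-\mathbb E_Uf_d(\langle\gamma,x\rangle)\big)\le K^2\lambda .$$
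The convex function $\varphi$ is bounded on each hyperplane orthogonal to $\gamma_*$, so it is constant on each of them. □

**Lemma 4.6** (The limit $d\to\infty$). *As $d\to\infty$, both $M^0$ and $\mathbb E[f^*(c\xi_d)]+a_d$ tend to $\lambda+\frac12$. Moreover,*
$$\sup_{\|x\|\le2}\big|\mathbb E_Uf_d(\langle\gamma,x\rangle)-f_d(0)-\Phi_d(x)\big|\to0 .$$

*Proof of Lemma 4.6.* The functions $f$ and $f^*$ have at most quadratic growth, and $f(S)+f^*(g(S))=Sg(S)$. Hence $\mathbb E[f^*(c\xi_d)]+a_d\to\lambda+\frac12$. This expression bounds $M^0$ from above, because $f(\langle\gamma_*,\cdot\rangle)-a_d\in\mathcal A$ by Lemma 4.3(iii).

If $X$ is uniform on $\mathcal V$, then $\langle\gamma,X\rangle\sim p_d$ for every $U$. Therefore
$$M^0\ge\mathsf C\big(p_d,\mathrm{law}(c\xi_d)\big)-\tfrac12+\lambda\to\mathbb E[Sg(S)]-\tfrac12+\lambda=\lambda+\tfrac12 .$$

The constraint on $f_d$ at $x=e_1$ reads $\int f_d\,\mathrm dp_d\le\frac12-\lambda$. Since $\mathbb E[f_d^*(c\xi_d)]=M^0$, we obtain
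$$\limsup_{d\to\infty}\Big(\int f_d\,\mathrm dp_d+\mathbb E[f_d^*(c\xi_d)]\Big)\le1 .$$
By (4.5) and Lemma 4.5, $-M^0\le f_d(t)\le t^2/2$. Every subsequence thus has a further subsequence converging locally uniformly to some $f_\infty$. Uniform integrability and Lemma 2.3(iii) give
$$\mathbb E\big[f_\infty(S)+f_\infty^*(g(S))-Sg(S)\big]\le0 .$$
The integrand is nonnegative, so $g(S)\in\partial f_\infty(S)$ almost surely. Since $S$ has full support and $g$ is continuous, $f_\infty'=g$.

It follows that $f_d-f_d(0)\to f$ locally uniformly. The difference is bounded by $C(1+t^2)$ with $C$ independent of $d$, so Lemma 4.3(i) gives the last assertion. □

**4.3. Construction of the fixed-point.**

**Theorem 4.7** (Spurious fixed-points). *Assume Setting 4.2, for example with $\sigma_d=\sigma_d^R$, and let $\epsilon\in(0,1)$. For every sufficiently large $d$, there is $\tau>0$ such that the inputs $(\nu_U^\tau)_{U\in\mathsf H}\subset\mathcal E(\sigma_d)$ have a fixed-point $\mu$ with*
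$$\mathcal W_2(\mu,\bar\mu)^2\ge(1-\epsilon)\big(m_2(\mu)+m_2(\bar\mu)\big). \tag{4.6}$$

Since $\bar\mu$ is centered, $m_2(\mu)+m_2(\bar\mu)$ is the cost of the independent coupling. No measure can exceed this bound.

*Proof of Theorem 4.7.* By Lemmas 4.4–4.6, we can choose for each large $d$ a number $\tau\in(0,1/d]$ and a $\tau$-optimal $\varphi$ from Lemma 4.5 such that $M^\tau\to\lambda+\frac12$ and
$$\sup_{\|x\|\le2}|\bar\varphi(x)-f_d(0)-\Phi_d(x)|\le\epsilon_d,\qquad0<\epsilon_d\to0. \tag{4.7}$$
From now on we omit the superscript $\tau$. Put $\delta:=\kappa r/2$.

*Step 1: the balls are mapped strictly into themselves.* Let $\Psi$ be a finite convex function that, after adding a constant, is within $2\epsilon_d$ of $\Phi_d$ on $\bar B(0,2)$. We claim that, for large $d$,
$$\partial\Psi(x)\subset\bar B(v,r-\delta)\qquad\forall v\in\mathcal V,\ \forall x\in\bar B(v,r). \tag{4.8}$$
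Let $y\in\partial\Psi(x)$ and $s:=\sqrt{\epsilon_d}\le r$. For every unit vector $\theta$, Lemma 4.3(ii) gives
$$s\langle y,\theta\rangle\le\Psi(x+s\theta)-\Psi(x)\le s\langle\nabla\Phi_d(x),\theta\rangle+\tfrac12s^2+4\epsilon_d .$$
Hence $\|y-\nabla\Phi_d(x)\|\le5\sqrt{\epsilon_d}$. We also have $\|\nabla\Phi_d(x)-v\|\le(1-\kappa)r+|b_d-1|$, and (4.8) follows.

*Step 2: maximizers avoid the boundary of $\mathcal B$.* Let $\mu$ maximize $J$. Equality in (4.4) shows that $\mu$ is concentrated on $\mathcal Z:=\{\bar\varphi=P\}$. It also shows that every optimal coupling of $\mu$ and $\nu_U$ is concentrated on the graph of $\partial\varphi_U$.

Let $x\in\mathcal Z\cap\bar B(v,r)$ and $y\in\partial\bar\varphi(x)$. By (4.8), $y\in\bar B(v,r-\delta)$. Thus
$$\langle y,y-x\rangle\le\bar\varphi(y)-\bar\varphi(x)\le P(y)-P(x)=\tfrac12\|y\|^2-\tfrac12\|x\|^2,$$
which forces $x=y$. Hence $\mathcal Z$ does not meet the boundary of $\mathcal B$.

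At every $x\in\mathcal Z$, the function $P$ is therefore smooth and touches $\bar\varphi$ from above. This gives $\partial\bar\varphi(x)=\{x\}$. Consequently every $\varphi_U$ is differentiable at $x$, and
$$\mathbb E_U\nabla\varphi_U(x)=x\qquad\forall x\in\mathcal Z. \tag{4.9}$$

*Step 3: $\mu$ is a fixed-point.* Fix $x_0\in\mathcal Z$ and a ball around it on which $\mathbf 1_{\mathcal B}$ is constant. For $x\in\mathcal Z$ and $z$ in this ball, convexity of all the $\varphi_U$ and (4.9) give
$$\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle\le K\big(\bar\varphi(z)-\bar\varphi(x)-\langle x,z-x\rangle\big)\le\tfrac K2\|z-x\|^2 .$$
Take $x,x'\in\mathcal Z$ close to $x_0$, and let $z=x'+\|x-x'\|\theta$ with $\|\theta\|=1$. Then
$$\langle\nabla\varphi(x'),z-x'\rangle\le\varphi(z)-\varphi(x')\le\langle\nabla\varphi(x),z-x'\rangle+2K\|x-x'\|^2 .$$
So $\nabla\varphi$ is locally $2K$-Lipschitz on $\mathcal Z$, and it maps Lebesgue null subsets of $\mathcal Z$ to null sets. Since $\nabla\varphi\sharp\mu=\nu$ is absolutely continuous, so is $\mu$. By (4.9), $G(\mu)=\mu$.

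*Step 4: for large $d$, (4.6) holds for every $\mu$ with $J(\mu)\ge M-1/d$.* Put $s^2:=\int\operatorname{dist}(x,\mathcal V)^2\,\mathrm d\mu$, so that $m_2(\mu)^{1/2}\le1+s$. Since $\tau\le1/d$, we have $\mathcal W_2(\nu_U,\nu_U^0)\le c\tau\,m_2(\sigma_d)^{1/2}\to0$. Young's inequality and Lemmas 4.3(iii) and 4.6 yield
$$J(\mu)\le\mathbb E[f^*(c\xi_d)]+\int(\Phi_d-P)\,\mathrm d\mu+o(1)(1+s)\le\lambda+\tfrac12-\tfrac\kappa2s^2+o(1)(1+s).$$
Hence $s\to0$, uniformly over such $\mu$.

Let $\bar Z\sim\bar\mu$. By (4.1), $m_2(\bar\mu)\to c^2>0$. For every $L$, we have
$$\mathbb E\max_jZ_j^2\le L^2+d\,\mathbb E\big[\xi_d^2\mathbf 1_{\{|\xi_d|>L\}}\big].$$
Uniform integrability of the $\xi_d^2$ then gives $\mathbb E\max_j|\bar Z_j|\to0$. Therefore
$$\mathsf C(\mu,\bar\mu)\le s\,m_2(\bar\mu)^{1/2}+\mathbb E\max_j|\bar Z_j|\to0,$$
which implies (4.6). □

*Proof of Theorem 1.4.* Theorem 3.2 shows that (ii) implies (i). If (ii) fails, Theorem 4.7 with $\sigma_d=\sigma_d^R$ gives a fixed-point in addition to $\bar\mu$. □

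**Remark 4.8.** The proof gives no explicit threshold for $d$, and we have not tried to reduce $K$. We do not classify the generators in a fixed dimension. Uniform measures on ellipsoids are not covered either, since their normalized marginals tend to a Gaussian.

## 5. CONSEQUENCES FOR THE STOCHASTIC FIXED-POINT ALGORITHM

For inputs supported on ellipsoids, the traps also retain the iterates, even in the presence of errors.

**Theorem 5.1** (Trapping). *Assume Setting 4.2. Suppose that each $\sigma_d$ has a density that is positive on a centered ball and zero outside it. Let $\epsilon\in(0,1)$, let $d$ be sufficiently large, and take the inputs constructed in Theorem 4.7. Then there exist $\eta,r_0>0$ and $\rho_0\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$, with a smooth and everywhere positive density, such that the following holds.*

*Let $\mu_0$ be either $\rho_0$ or its normalized restriction to a centered ball of radius at least $r_0$. Every sequence $(\mu_t)_{t\ge0}$ in $\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ with*
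$$\sum_{t\ge0}\mathcal W_2\big(\mu_{t+1},G(\mu_t)\big)^2\le\eta$$
*satisfies (4.6) with $\mu=\mu_t$ for all $t$. In particular, this applies to the exact iteration.*

*Proof of Theorem 5.1.* We keep the notation of the proof of Theorem 4.7. Put $\mathcal B^-:=\bigcup_{v\in\mathcal V}\bar B(v,r-\delta)$, and let $E_U$ be the ellipsoid supporting $\nu_U$.

*Step 1: there is $\eta_0\in(0,1/d]$ such that $G(\mu)(\mathcal B^-)\ge\mu(\mathcal B)$ for all $\mu\in\mathcal P_{2,\mathrm{ac}}(\mathbb R^d)$ with $J(\mu)\ge M-\eta_0$.* Suppose that the inequality fails along a sequence $(\mu_i)$ with $J(\mu_i)\to M$. By (4.3), the second moments are bounded, so a subsequence converges in $\mathcal W_1$ to some $\mu_\infty\in\mathcal P_2(\mathbb R^d)$. Each $\mathsf C(\cdot,\nu_U)$ is $\mathcal W_1$-continuous, because $E_U$ is bounded. The function $P$ is lower semi-continuous and bounded below. Hence $\mu_\infty$ maximizes $J$.

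As in Case 1 of Lemma 4.5, choose Brenier potentials $\varphi_{U,i}$ from $\mu_i$ to $\nu_U$ with all subgradients in $E_U$. Normalize them to vanish at the origin. Along a subsequence, they converge locally uniformly to functions $\varphi_{U,\infty}$, and the optimal couplings converge weakly. The limiting coupling of $\mu_\infty$ and $\nu_U$ lies on the graph of $\partial\varphi_{U,\infty}$, so it is optimal. By Step 2 of the proof of Theorem 4.7, it also lies on the graph of $\partial\varphi_U$.

It follows that $\nabla\varphi_{U,\infty}^*=\nabla\varphi_U^*$ almost everywhere on $E_U$. Both conjugates are infinite outside this convex set, so $\varphi_{U,\infty}-\varphi_U$ is constant. By (4.7), the inclusion (4.8) applies to $\Psi=\mathbb E_U\varphi_{U,i}$ for large $i$. Thus $\bar T^{\mu_i}$ maps $\mu_i$-almost every point of $\mathcal B$ into $\mathcal B^-$, which is a contradiction.

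*Step 2: an almost monotone quantity.* Put $\Delta_t:=\mathcal W_2(\mu_{t+1},G(\mu_t))^2$. Couple $X\sim\mu_t$ and $X'\sim\mu_{t+1}$ so that $\mathbb E\|X'-\bar T^{\mu_t}(X)\|^2=\Delta_t$. The variance decomposition used in [3, Proposition 3.3] gives
$$V(\mu_{t+1})\le\Delta_t+\sum_kw_k\mathbb E\|\bar T^{\mu_t}(X)-T_k^{\mu_t}(X)\|^2\le\Delta_t+V(\mu_t).$$
If $J(\mu_t)\ge M-\eta_0$, then Step 1 and Markov's inequality give $\mu_{t+1}(\mathcal B)\ge\mu_t(\mathcal B)-\delta^{-2}\Delta_t$. In that case, (4.3) yields
$$J(\mu_{t+1})\ge J(\mu_t)-\big(\tfrac12+\lambda\delta^{-2}\big)\Delta_t. \tag{5.1}$$

*Step 3: initialization.* A maximizer of $J$ gives no mass to the boundary of $\mathcal B$. Its convolution $\rho_0$ with a sufficiently narrow Gaussian therefore satisfies $J(\rho_0)>M-\eta_0/2$. The same bound holds for the normalized restrictions of $\rho_0$ to all sufficiently large centered balls, and this determines $r_0$.

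Set $\eta:=\eta_0/(1+2\lambda\delta^{-2})$. Induction with (5.1) gives $J(\mu_t)\ge M-\eta_0$ for all $t$. Step 4 of the proof of Theorem 4.7 now gives (4.6). □

Algorithm 2 of [6] accepts inputs with positive Hölder densities on smooth, bounded, uniformly convex sets. Its first iterate is a fully supported initial measure, restricted to a member of a prescribed increasing family of sets. Under [6, Setting 3.12], with parameter $\beta>0$, its output $(\widehat\mu_t)_{t\ge0}$ is absolutely continuous and satisfies
$$\mathbb E\big[\mathcal W_2(\widehat\mu_{t+1},G(\widehat\mu_t))^2\big]\le9(t+1)^{-(1+\beta)}. \tag{5.2}$$
This follows from the triangle inequality and the bounds (3.18), (3.20), and (3.21) of [6].

**Corollary 5.2** (Failure on admissible elliptical inputs). *Let $\be>0$ and $\epsilon\in(0,1)$. For every sufficiently large $d$, there exist*

- *finitely many inputs from one elliptical family, with smooth positive densities on closed ellipsoids,*
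- *an initial measure with a smooth positive density on $\mathbb R^d$, and*
- *an increasing family of truncation balls,*

*with the following property. Run Algorithm 2 of [6] under its Setting 3.12, with any estimator satisfying its Assumption 3.4. Then, with probability at least $1-\epsilon$, every iterate $\widehat\mu_t$ satisfies (4.6). On this event, $\bar\mu$ is not an accumulation point of the iterates.*

*Proof of Corollary 5.2.* Let $R$ take two distinct positive values, normalized so that $\mathbb E[R^2]=1$. It is not of Gauss–Student type. Let $\sigma_d$ be the normalized restriction of $\sigma_d^R$ to a centered ball, chosen so large that the one-dimensional marginals differ by at most $1/d$ in $\mathcal W_2$. Theorem 5.1 applies, and the inputs have the stated regularity. Take the truncation balls $\bar B(0,jr_0)$ for $j\in\mathbb N$.

Now dilate the inputs, the initial measure, and the balls by a factor $\Lambda$. This leaves (4.6) invariant and multiplies the tolerance $\eta$ by $\Lambda^2$, while (5.2) does not change. By Markov's inequality, the total error exceeds $\Lambda^2\eta$ with probability at most
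$$\frac9{\Lambda^2\eta}\sum_{t\ge1}t^{-(1+\beta)} .$$
This is less than $\epsilon$ for large $\Lambda$. □

## REFERENCES

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 43(2):904–924, 2011.

[2] J. M. Altschuler, S. Chewi, P. Gerber, and A. J. Stromme. Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent. *Advances in Neural Information Processing Systems*, 34, 2021.

[3] P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán. A fixed-point approach to barycenters in Wasserstein space. *Journal of Mathematical Analysis and Applications*, 441(2):744–762, 2016.

[4] J. Backhoff-Veraguas, J. Fontbona, G. Rios, and F. Tobar. Stochastic gradient descent for barycenters in Wasserstein space. arXiv:2201.04232.

[5] N. Bonnotte. *Unidimensional and evolution methods for optimal transportation*. PhD thesis, Université Paris-Sud and Scuola Normale Superiore, 2013.

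[6] Z. Chen, A. Neufeld, and Q. Xiang. Provably convergent algorithm for free-support Wasserstein barycenter of continuous non-parametric measures. Manuscript, August 4, 2024. All statement numbers refer to this manuscript; a later version is arXiv:2505.24384.

[7] S. Chewi, T. Maunu, P. Rigollet, and A. J. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. In *Conference on Learning Theory*, pages 1276–1304, 2020.

[8] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, 161:257–269, 2002.

[9] G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM Journal on Imaging Sciences*, 18, 2025.

[10] H. G. Kellerer. Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67:399–432, 1984.

[11] R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128(1):153–179, 1997.

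[12] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841, 1938.

[13] C. Stein. *Approximate computation of expectations*. Institute of Mathematical Statistics, 1986.

[14] C. Villani. *Topics in optimal transportation*. American Mathematical Society, 2003.

[15] Y. Zemel and V. M. Panaretos. Fréchet means and Procrustes analysis in Wasserstein space. *Bernoulli*, 25(2):932–976, 2019.
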